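# Spectral Gaps of the Observable Set the Price of Learning Quantum Dynamics from Random Entangled Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Quantum no-free-lunch (NFL) theorems limit how well one can predict an observable $O$ after an unknown evolution. For entangled data and finitely many measurements, the known bound is explicit only when $O$ has rank one. For other observables it contains a packing number whose estimation was left open. We determine this number for every spectrum, dimension and radius, up to a universal factor in the radius. We then prove matching lower and upper bounds for learning under every observable, when the training states have Haar-random Schmidt vectors and each response is the mean of $O$. The bounds agree up to a factor $1\pm\delta$ and an additive $\mathcal O(1/\delta)$ in the number of states, and up to a $\delta$-dependent factor in the error. With finitely many measurements the lower bound assumes Gaussian shot noise, as the rank-one theorem does. With exact responses, each pair of eigenvalues that must be resolved costs two training states. Entanglement enters only by amplifying shot noise, so within these tolerances it gives no advantage for any observable.**

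## INTRODUCTION

Entangling the training inputs with a reference system can exponentially reduce the data needed to learn a unitary, provided that the output states are known exactly [1]. An experiment, however, often reports only an estimated expectation value. It is then natural to ask how much data is needed, and how the answer depends on what is measured.

Wang et al. [2] studied this question for $N$ states of Schmidt rank $r$, each measured $m$ times. Their lower bound on the prediction error first falls and then rises with $r$, which they interpret as a transition role of entangled data. The bound is explicit for rank-one projectors. For a general observable it involves the packing number of the set $\{U^\dagger OU\}$, and their Supplementary Note 4 leaves this number to future work. They give no matching learner.

This work resolves both issues. We compute the packing number from the eigenvalue gaps of $O$, through a product estimate for a Harish-Chandra–Itzykson–Zuber (HCIZ) integral whose constants do not depend on the dimension. The estimate is precise enough to give a tight NFL theorem for every observable. The sample complexity is governed by the spectrum of $O$, and its exponent in the dimension takes every value between one and two. The decreasing branch of the proposed transition is not attained.

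## RESULTS

Let $O$ be a non-scalar Hermitian matrix on $\mathbb C^d$, where $d=2^n$ for $n$ qubits. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, and $\lambda_{ij}=\lambda_i-\lambda_j$. We take $\operatorname{Tr}O=0$ without loss of generality, and $\|\cdot\|$ denotes the Frobenius norm.

The target $U$ is Haar random, and $X=U^\dagger OU$. For a hypothesis $\hat X=V^\dagger OV$, the risk of Ref. [2] is

$$\int d\psi\,\langle\psi|\hat X-X|\psi\rangle^2=\frac{\|\hat X-X\|^2}{d(d+1)}.$$

We therefore use the relative error $\mathcal E=\mathbb E\|\hat X-X\|^2/\|O\|^2$. Always predicting zero gives $\mathcal E=1$.

All results are expressed through three functions of $\tau\ge0$:

$$F(\tau)=\sum_{i<j}\ln\Big(1+\frac{\tau\lambda_{ij}^2}{d}\Big),\qquad D(\tau)=F'(\tau)=\sum_{i<j}\frac{\lambda_{ij}^2}{d+\tau\lambda_{ij}^2},\qquad K(\tau)=\tau D(\tau).$$

The function $D$ decreases from $\|O\|^2$ to $0$, and $K$ is a smoothed count of the gaps larger than $\sqrt{d/\tau}$. We write $K_\epsilon$ for the value of $K$ at the point where $D=\epsilon\|O\|^2$.

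Let $M(\zeta)$ be the largest size of a subset of $\{U^\dagger OU\}$ with pairwise distances above $\zeta$. Up to the normalization of the radius, this is the model complexity in Theorem 2 of Ref. [2].

**Theorem 1 (Model complexity of an arbitrary observable).** *For all $d\ge2$, $O$ and $\tau\ge0$,*

$$F(\tau)\;\le\;-\ln\mathbb E_U\,e^{-\tau\|U^\dagger OU-O\|^2}\;\le\;F(\tau)+19K(\tau).\tag{1}$$

*Put $H(\zeta)=\sup_{\tau\ge0}\{F(\tau)-\tau\zeta^2\}$. There is a universal $c>0$ such that, for all $\zeta>0$,*

$$H(\zeta)\le\ln M(\zeta)\le H(c\zeta).\tag{2}$$

No condition on the spectrum is needed, and no constant multiplies the entropy. The second feature allows us to find the leading constant in the sample complexity.

Each training state has Haar-random Schmidt vectors and is known to the learner. If $\sigma$ is its reduced state, its *excess purity* is $p=\operatorname{Tr}\sigma^2-1/d$. The response is the mean of $m$ measurements of $O$ on $U\sigma U^\dagger$, and $m=\infty$ means the exact expectation value. The reference system is not measured.

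**Theorem 2 (Tight NFL theorem for an arbitrary observable, informal).** *Let $d\ge4$, $0<\epsilon\le1/2$ and $0<\delta<1$. Fix a Schmidt spectrum with $p>0$, and put*

$$N^*(\epsilon,p)=2K_\epsilon\Big(1+\frac{d}{mp\,\epsilon}\Big).$$

*(a) Suppose that $m=\infty$ or that the shot noise is Gaussian. If $N\le(1-\delta)N^*$, every learner has $\mathcal E\ge c_\delta\epsilon$.*

*(b) If $N\ge(1+\delta)N^*+125/\delta$, some learner has $\mathcal E\le C_\delta\epsilon$. This also holds for true shot noise.*

*The constants $c_\delta,C_\delta>0$ depend only on $\delta$.*

The formal statement in Supplementary Note 4 allows random Schmidt spectra. For the sampling rule of Ref. [2] with $d\ge8$, it gives $N^*=\Theta\big(K_\epsilon(1+rd/(m\epsilon))\big)$.

The theorem has two main implications. First, with exact responses the learning curve can be read from the list of numbers $\lambda_{ij}^2/d$. Delete the $N/2$ largest entries and sum the rest. Within the tolerances of the theorem, this sum is the optimal squared error (Lemma 10).

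Second, entanglement enters only through the product $mp$, and $p$ is largest for unentangled inputs. Such inputs are therefore optimal for every observable, within the same tolerances. This does not contradict the lower bounds of Ref. [2]. It shows that the exponential saving they leave room for cannot be achieved from mean responses.

For other measurements on the output system we obtain a lower bound without any noise assumption.

**Theorem 3 (Generic measurements).** *Suppose that each copy of the output system is measured with a nonadaptive POVM having any finite number of outcomes, and that all outcomes are kept. For every observable and every learner,*

$$\mathcal E\ge\Big(1+\frac{Nm\,\mathbb Ep}{d(d-1)}\Big)^{-1}.$$

Under the sampling rule of Ref. [2], error $1/2$ thus needs $Nm\ge rd(d-1)/2$ queries. With $\Theta(d)$ outcomes, the bound of Ref. [2] is of order $r\ln M$, which is only $rd$ for an observable of bounded rank.

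**Examples.** A rank-$k$ projector has $K_\epsilon=(1-\epsilon)k(d-k)$. For $O=\operatorname{diag}(1,q)^{\otimes n}$ with fixed $0<q<1$ and fixed $\epsilon<1/4$,

$$K_\epsilon=d^{\,1+h_2(q^2/(1+q^2))+o(1)},$$

where $h_2$ is the binary entropy in bits. Every exponent between one and two therefore occurs.

## DISCUSSION

With random training states and mean responses, the observable determines how many parameters must be learned. The entanglement of the data determines only how noisy each response is.

Our constants are large, so effects of entanglement that change the error by a constant factor are not resolved. The results concern Haar-random targets and do not cover discrete families such as the one simulated in Ref. [2]. The learner in Theorem 2(b) is not computationally efficient.

Two questions remain. One is whether adaptively designed inputs can substantially beat $K_\epsilon$. The other is the optimal learning curve for a general observable when all individual outcomes are kept. Theorem 3 gives only a lower bound there.

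## METHODS

**Proof sketch.** The argument has three parts.

Part (I): Integration by parts on the unitary group gives the left side of Eqn. (1). For the right side, we shrink the large gaps of $O$ and control the cost by an inclusion of Gelfand–Tsetlin polytopes.

Part (II): Eqn. (1) bounds the volume of every ball in the orbit, relative to a ball of radius $9\sqrt D$, by a power law with exponent $2K$.

Part (III): Fewer than $2K$ random linear functionals cannot localize a point under such a measure, while slightly more can. A van Trees inequality and block averaging account for shot noise.

---

# Supplementary Notes

**Roadmap.** Note 1 contains preliminaries and related work, and Note 2 defines the learning problem. Notes 3, 4 and 5 prove Theorems 1, 2 and 3. Note 6 evaluates $K_\epsilon$.

## 1. Preliminaries

### A. Notation

We take $O$ diagonal and write $\mu$ for the invariant probability measure on its orbit. All closed balls of radius $\zeta$ centred on the orbit have the same measure, denoted $v(\zeta)$. Put

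$$G(\tau)=-\ln\int e^{-\tau\|X-O\|^2}d\mu(X).$$

We omit the argument $\tau$ when it is fixed. Since $K=\tau F'$ is increasing,

$$F(\tau')\ge F(\tau)+K(\tau)\ln(\tau'/\tau)\qquad(\tau,\tau'>0).\tag{3}$$

Since $\lambda_{ij}^2\le2\|O\|^2$, we have $D\ge\|O\|^2/(1+2\tau\|O\|^2/d)$. Equivalently,

$$K_\epsilon\ge(1-\epsilon)d/2.\tag{4}$$

Finally, $\sum_iz_i^2\ge\frac1d\sum_{i<j}(z_i-z_j)^2$, so every Hermitian $Y$ satisfies

$$\|Y-O\|^2\ge\sum_{i<j}\Big[2|Y_{ij}|^2+\frac{(Y_{ii}-Y_{jj}-\lambda_{ij})^2}{d}\Big].\tag{5}$$

### B. Haar integration

For anti-Hermitian $A$, let $\partial_A$ be the derivative along $U\mapsto e^{sA}U$. Extend it complex-linearly in $A$, and let $\partial_{ij}$ correspond to $A=|i\rangle\langle j|$. If $Y=UY_0U^\dagger$, then $\partial_AY=[A,Y]$. Hence

$$\partial_{ij}Y_{ij}=Y_{jj}-Y_{ii},\qquad\partial_{ij}\operatorname{Tr}(OY)=\lambda_{ij}Y_{ji}.$$

Derivatives integrate to zero against Haar measure. For every smooth $\Lambda$ we therefore have

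$$\int(Y_{ii}-Y_{jj})\,\Lambda\,dU=\int Y_{ij}\,\partial_{ij}\Lambda\,dU.\tag{6}$$

For a strictly decreasing $b\in\mathbb R^d$, the Gelfand–Tsetlin polytope $\mathrm{GT}(b)$ consists of the arrays $(x^k_i)_{1\le i\le k\le d}$ with $x^d=b$ and $x^{k+1}_i\ge x^k_i\ge x^{k+1}_{i+1}$. Put $w_k(x)=\sum_ix^k_i-\sum_ix_i^{k-1}$ and $\mathrm{Van}(b)=\prod_{i<j}(b_i-b_j)$.

**Lemma 1** (Baryshnikov [3]). *The eigenvalues of the leading principal submatrices of $U\operatorname{diag}(b)U^\dagger$ form a uniform point $x$ of $\mathrm{GT}(b)$. The diagonal of the matrix is $w(x)$. The polytope has volume $\mathrm{Van}(b)/\prod_{i<j}(j-i)$.*

**Lemma 2.** *Let $\sigma$ have Haar-random eigenvectors and a fixed spectrum with $p>0$. For traceless Hermitian $\Delta\ne0$, the variable*

$$Z(\Delta)=\sqrt{(d^2-1)/p}\;\operatorname{Tr}(\Delta\sigma)$$

*has mean $0$, variance $\|\Delta\|^2$ and density at most $1/\|\Delta\|$.*

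*Proof.* The mean and variance are the standard first and second Haar moments. By invariance we may take $\Delta$ diagonal. If $\sigma$ has simple spectrum, Lemma 1 shows that $Z(\Delta)$ is an affine function of a uniform point of a convex body, so its law is log-concave. Log-concavity passes to weak limits and hence holds for every spectrum. A log-concave density on $\mathbb R$ with unit variance is at most $1$ [4, Lemma 5.5]. ∎

### C. Related work

**Quantum NFL theorems.** Ref. [2] is the closest work. A follow-up [5] treats general observables for unentangled inputs and perfectly trained hypotheses. Its bound for classical responses depends on $O$ only through the variance of the spectrum.

**Entropy of orbits.** Szarek [6] determined the metric entropy of Grassmannians, which covers projectors. The best general lower bound we know is that of Mangoubi et al. [7, Theorem 2.7]:

$$\ln M(\zeta)\ge\max_{i<j}\,2i(d-j+1)\ln\frac{c\,\lambda_{ij}\sqrt{\min(i,d-j+1)}}{\zeta}.$$

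It uses one gap at a time. For the spectrum $(k^{-1/2})_{k\le d}$ it is void when $\zeta\ge c$, whereas Theorem 1 gives $\Omega(d^2)$ for every fixed $\zeta$. To see this, take $\tau=\theta d^2$. Then $F/\tau$ tends to $\frac1{2\theta}\iint_{[0,1]^2}\ln\big(1+\theta(x^{-1/2}-y^{-1/2})^2\big)\,dx\,dy$, which exceeds $\zeta^2$ for small $\theta$.

Graczyk and Sawyer [8] proved a product estimate for the HCIZ integral of two arbitrary matrices, with constants that depend on $d$. Eqn. (1) treats two equal matrices and has universal constants.

**Matrix sensing.** Rank-$k$ matrices can be recovered from $\mathcal O(kd)$ random rank-one measurements [9]. Exact asymptotic results exist for rank one [10] and for convergent spectra with $N\propto d^2$ [11]. Those results are sharper in their own regimes. Theorem 2 is non-asymptotic and uniform over the spectra of both the observable and the data.

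**Techniques employed in the proof.** Lemma 7 adapts Wahl's equivariant van Trees inequality for principal subspaces [12], and Lemma 3 rests on the same idea. Lemma 6 adapts Kaufman's energy argument for projections [13]. Lemma 8 combines Birgé's estimation by tests [14] with block comparisons as in median-of-means tournaments [15].

## 2. Problem setup

The reduced training states $\sigma_1,\dots,\sigma_N$ are i.i.d. and independent of $U$. Their eigenvectors are Haar random and independent of their spectra. The excess purity $p$ is almost surely positive, and we put

$$p_+=\mathbb Ep,\qquad p_-=1/\mathbb E[1/p].$$

We assume $p_->0$. Let $s^2=\|O\|^2/d$. The learner receives the states and one of three kinds of response $o_t$.

- *Exact:* $o_t=\operatorname{Tr}(X\sigma_t)$, and $m=\infty$.
- *Sampled:* $o_t$ is the mean of $m$ outcomes of measuring $O$ on $\rho_t=U\sigma_tU^\dagger$.
- *Gaussian:* $o_t$ is $\operatorname{Tr}(X\sigma_t)$ plus independent $\mathcal N(0,s^2/m)$ noise.

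The last kind extends Assumption 1 of Ref. [2] to general $O$. Indeed, by Lemma 2 the variance of one outcome, averaged over inputs, lies between $\frac d{d+1}s^2$ and $s^2$. Our lower bounds allow any Hermitian $\hat X$, and our learner outputs a point of the orbit.

In Ref. [2] the spectrum $(c_1,\dots,c_r)$ is uniform on the simplex. We check that $p_\pm=\Theta(1/r)$ for $d\ge8$. First, $p_-\le p_+=\frac2{r+1}-\frac1d\le\frac2r$. If $r\le5$, then $p\ge\frac1r-\frac1d\ge\frac3{8r}$.

If $r\ge6$, write $c_k=g_k/S$, where the $g_k$ are independent standard exponentials. Their sum $S$ is independent of $(c_k)$. Put $l=\lfloor r/2\rfloor\ge3$ and $z=(g_{2k}-g_{2k-1})_{k\le l}$. Then

$$p\ge\sum_k(c_k-1/r)^2\ge\|z\|^2/(2S^2).$$

The density of $z$ is at most $2^{-l}$. Hence $\mathbb P(\|z\|^2\le lx)\le(\pi ex/2)^{l/2}$, which gives $\mathbb E\|z\|^{-2}=\mathcal O(1/r)$. Therefore

$$r^{-2}\,\mathbb E[1/p]\le\mathbb E[S^{-2}]\,\mathbb E[1/p]\le2\,\mathbb E\|z\|^{-2}=\mathcal O(1/r),$$

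and $p_-=\Omega(1/r)$.

## 3. Model complexity of an arbitrary observable (Theorem 1)

The proof uses three lemmas, valid for every $\tau>0$.

**Lemma 3.** $G\ge F$.

**Lemma 4.** $G\le F+19K$.

**Lemma 5 (Volume of balls).** *Put $\zeta_0=9\sqrt D$. Then $v(\zeta_0)\ge\frac12e^{-F-19K}$. If $K\ge1$, then with the constant $A=\sqrt{162}\,e^{10}$,*

$$v(\zeta)\le(A\zeta/\zeta_0)^{2K}\,v(\zeta_0)\qquad\text{for all }\zeta>0.\tag{7}$$

### A. Proof of Theorem 1

Lemmas 3 and 4 give Eqn. (1). The balls of radius $\zeta$ around a maximum packing cover the orbit, and those of radius $\zeta/2$ are disjoint. Hence

$$1/v(\zeta)\le M(\zeta)\le1/v(\zeta/2).$$

Markov's inequality and Lemma 3 give $v(\zeta)\le e^{\tau\zeta^2-F(\tau)}$ for every $\tau$. Thus $\ln M(\zeta)\ge H(\zeta)$.

For the upper bound we may assume $\zeta<2\|O\|$, since otherwise $M(\zeta)=1$. Choose $\tau$ with $\zeta=18\sqrt D$. Then $D<\|O\|^2/81$, and Eqn. (4) gives $K>\ln2$. By Lemma 5, $\ln M(\zeta)\le F+20K$. With $c^2=e^{-21}/324$, Eqn. (3) gives

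$$H(c\zeta)\ge F(e^{21}\tau)-e^{21}\tau c^2\zeta^2\ge F+21K-K.\qquad∎$$

### B. Proof of Lemma 3

Let $Y=UOU^\dagger$, and let $\langle\cdot\rangle$ denote expectation under Haar measure reweighted by

$$\Lambda=e^{-\tau\|Y-O\|^2}\propto e^{2\tau\operatorname{Tr}(OY)}.$$

Then $G'=\langle\|Y-O\|^2\rangle$. Put $\theta_{ij}=2\tau\langle|Y_{ij}|^2\rangle\ge0$ and $y_{ij}=\tau\lambda_{ij}^2/d$. Eqn. (6) reads $\langle Y_{ii}-Y_{jj}\rangle=\lambda_{ij}\theta_{ij}$. By Eqn. (5) and Jensen's inequality,

$$\tau G'\ge\sum_{i<j}\big[\theta_{ij}+y_{ij}(1-\theta_{ij})^2\big].$$

Each summand is at least $y_{ij}/(1+y_{ij})$. This is clear when $\theta\ge1$. When $\theta<1$, use $\theta\ge\theta^2$ and minimize $\theta^2+y(1-\theta)^2$. Hence $G'\ge F'$, and both functions vanish at $0$. ∎

### C. Proof of Lemma 4

By continuity we may assume that the spectrum is simple. Put $u_i=\sqrt{\tau/d}\,\lambda_i$ and $u_{ij}=u_i-u_j$, so that $y_{ij}=u_{ij}^2$.

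*Step 1: the cost of shrinking gaps.* For strictly decreasing $a$ and $b$, define

$$\Phi(a,b)=\mathrm{Van}(a)\,\mathrm{Van}(b)\,e^{-a\cdot b}\,\mathbb E\,e^{\operatorname{Tr}(\operatorname{diag}(a)U\operatorname{diag}(b)U^\dagger)}.$$

This function is symmetric in $a$ and $b$. By Lemma 1 it equals a constant depending on $d$ times

$$\mathrm{Van}(a)\int_{\mathrm{GT}(b)}e^{a\cdot(w(x)-b)}dx.$$

Suppose that $b'$ is strictly decreasing and $b-b'$ is nonincreasing. The translation $x^k_i\mapsto x^k_i+b_i-b'_i$ maps $\mathrm{GT}(b')$ into $\mathrm{GT}(b)$ and preserves the integrand. Hence $\Phi(a,b)\ge\Phi(a,b')$. Using symmetry, we get $\Phi(b,b)\ge\Phi(b',b')$.

For $b=\sqrt{2d}\,u$ we have $e^{-G}=\Phi(b,b)/\mathrm{Van}(b)^2$. For $b'=\sqrt{2d}\,u'$, Jensen's inequality gives $\Phi(b',b')/\mathrm{Van}(b')^2\ge\exp(-2\sum_{i<j}u_{ij}'^2)$. So whenever $0<u'_{ij}\le u_{ij}$ for all $i<j$,

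$$G\le\sum_{i<j}\Big[2\ln\frac{u_{ij}}{u'_{ij}}+2u_{ij}'^2\Big].\tag{8}$$

*Step 2: the shrunken spectrum.* Let $\operatorname{clip}$ denote projection onto $[-1,1]$, and set

$$u'_i=\frac1d\sum_k\operatorname{clip}(u_i-u_k).$$

For $i<j$, the gap $u'_{ij}$ is the average over $k$ of the length of $[u_j,u_i]\cap[u_k-1,u_k+1]$. In particular, $u'_{ij}\le\min(u_{ij},2)$.

This length is at least $\min(u_{ij},1)$ except possibly in two cases: $k<i$ with $u_{kj}>1$, or $k>j$ with $u_{ik}>1$. Let $x_{ij}$ be the fraction of indices $k$ in these cases. Then

$$u'_{ij}\ge(1-x_{ij})\min(u_{ij},1).$$

Put $n_j^+=\#\{k:u_{kj}>1\}$ and $n_i^-=\#\{k:u_{ik}>1\}$. We have

$$x_{ij}\le\frac{n_j^++n_i^-}{d}\qquad\text{and}\qquad x_{ij}\le1-\frac{j-i+1}{d}<1.$$

*Step 3: summation.* The function $h(x)=-\ln(1-x)/x$, with $h(0)=1$, increases on $[0,1)$ and has integral $\pi^2/6$. Let $Q=\sum_jn_j^+=\sum_in_i^-$ be the number of pairs with $y_{ij}>1$. Then

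$$\sum_{i<j}-\ln(1-x_{ij})\le\sum_{i<j}\frac{n_j^++n_i^-}{d}\,h\Big(1-\frac{j-i+1}d\Big)\le\frac{2Q}d\sum_{l=0}^{d-2}h(l/d)\le\frac{\pi^2}3Q.$$

Substituting into Eqn. (8) gives

$$G\le\sum_{y_{ij}\le1}2y_{ij}+\sum_{y_{ij}>1}\Big[\ln y_{ij}+\frac{2\pi^2}3+2\min(y_{ij},4)\Big].$$

For $y\le1$ we have $2y\le4y/(1+y)$. For $y\ge1$, the function $\big(\frac{2\pi^2}3+2\min(y,4)\big)(1+1/y)$ is largest at $y=4$, where it is below $19$. Every term is thus at most $\ln(1+y)+19y/(1+y)$. ∎

### D. Proof of Lemma 5

The function $G$ is concave. Lemmas 3 and 4 and Eqn. (3) therefore give

$$G'(\tau)\le\frac2\tau\big[G(\tau)-G(\tau/2)\big]\le2(19+\ln2)D\le40D.$$

By Markov's inequality, the ball of radius $\zeta_0$ around $O$ has probability at least $1/2$ under the reweighted measure of Lemma 3. Since $\Lambda\le1$, it follows that $v(\zeta_0)\ge\frac12e^{-G}\ge\frac12e^{-F-19K}$.

Next take $\tau'=K/\zeta^2$. Lemma 3 and Eqn. (3) give

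$$v(\zeta)\le e^{\tau'\zeta^2-F(\tau')}\le e^{K-F}(\zeta^2/D)^K.$$

Dividing the two bounds and using $2\le2^K$ proves Eqn. (7). ∎

## 4. Tight NFL theorem for an arbitrary observable (Theorem 2)

In Lemmas 6 and 8, $\tau$ is fixed with $K\ge1$, and $0<\delta<1$. We write $Z_t$ for the functional of Lemma 2 associated with $\sigma_t$.

**Lemma 6 (Too few states).** *With exact responses and $N\le2(1-\delta)K$, every learner has $\mathbb E\|\hat X-X\|^2\ge c_\delta D$.*

**Lemma 7 (Too little information).** *Suppose that the data have a likelihood $\Lambda$ that is smooth in $U$, with $J_{ij}=\mathbb E|\partial_{ij}\ln\Lambda|^2<\infty$. Then every learner has*

$$\mathbb E\|\hat X-X\|^2\ge\sum_{i<j}\frac{\lambda_{ij}^2}{d+J_{ij}/2}.$$

**Lemma 8 (A matching learner).** *Suppose that $z_t=Z_t(X)+\xi_t$. Given $X$, assume that the pairs $(\sigma_t,\xi_t)$ are independent, with $\mathbb E[\xi_t|\sigma_t]=0$ and $\mathbb E\xi_t^2\le\kappa D$. If $N\ge2(1+\delta)(1+\kappa)K+125/\delta$, some learner has $\mathbb E\|\hat X-X\|^2\le C_\delta D$ for every $X$ in the orbit.*

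**Theorem 2 (formal statement).** *In the setting of Note 2, let $d\ge4$, $0<\epsilon\le1/2$ and $0<\delta<1$. There are constants $c_\delta,C_\delta>0$, depending only on $\delta$, with the following properties.*

*(a) With exact or Gaussian responses, $N\le(1-\delta)N^*(\epsilon,p_+)$ implies $\mathcal E\ge c_\delta\epsilon$ for every learner.*

*(b) With any of the three kinds of response, $N\ge(1+\delta)N^*(\epsilon,p_-)+125/\delta$ implies $\mathcal E\le C_\delta\epsilon$ for some learner.*

### A. Proof of Theorem 2

Choose $\tau$ with $D=\epsilon\|O\|^2$. Eqn. (4) gives $K\ge1$.

(a) Put $\kappa=d/(mp_+\epsilon)$. If $\kappa\le\delta/2$, then $N\le2(1-\delta/2)K$. Lemma 6 applies with $\delta/2$, because Gaussian responses can be simulated from exact ones.

If $\kappa>\delta/2$, the responses are Gaussian. We have $\partial_{ij}\operatorname{Tr}(O\rho_t)=\lambda_{ij}(\rho_t)_{ji}$. Lemma 2, applied to the real and imaginary parts, gives $\mathbb E|(\rho_t)_{ji}|^2=p_+/(d^2-1)$. Hence $J_{ij}=2\tau'\lambda_{ij}^2$, where

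$$\tau'=\frac{Nmp_+}{2(d^2-1)s^2}=\frac{d^2}{d^2-1}\cdot\frac N{2\kappa D}\le\frac43\Big(1+\frac1\kappa\Big)\tau\le\frac{4\tau}\delta.$$

By Lemma 7, the squared error is at least $D(4\tau/\delta)\ge\delta D/4$.

(b) Put $z_t=\sqrt{(d^2-1)/p_t}\,o_t$ and $\kappa=d/(mp_-\epsilon)$. A sampled response is conditionally unbiased and has conditional variance at most $\operatorname{Tr}(X^2\sigma_t)/m$. This bound averages to $s^2/m$ over the eigenvectors of $\sigma_t$. For all three kinds of response we therefore have

$$\mathbb E\xi_t^2\le\frac{d^2s^2}{mp_-}=\kappa D,$$

and Lemma 8 applies. ∎

### B. Proof of Lemma 6

The case $N=0$ is immediate. Put $\mathcal A=(Z_1,\dots,Z_N)$. By Lemma 2, $\mathcal A\Delta$ has density at most $\|\Delta\|^{-N}$.

We first give the learner $z=\mathcal AX+\nu g$, where $g$ is a standard Gaussian vector and $0<\nu\le\zeta_0$. Let $\phi_\nu$ be the density of $\nu g$. The bound we obtain will not depend on $\nu$.

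Draw $X'\sim\mu$. Then draw $X$ from the measure $\mu'$ obtained by conditioning $\mu$ on the ball of radius $\zeta_0$ around $X'$. By invariance, $X\sim\mu$, so it suffices to bound the error for fixed $X'$.

Let $\mathcal B\subset\mathbb R^N$ be the ball of radius $2\sqrt N\zeta_0$ around $\mathcal AX'$. Its volume is at most $(\sqrt{8\pi e}\,\zeta_0)^N\le(9\zeta_0)^N$. Since $\mathbb E\|z-\mathcal AX'\|^2\le2N\zeta_0^2$, we have $\mathbb P(z\notin\mathcal B)\le1/2$.

For $0<\gamma\le1$, define

$$f(z)=\int\mathbf 1\{\|x-\hat X(z)\|\le\gamma\zeta_0\}\,\phi_\nu(z-\mathcal Ax)\,d\mu'(x).$$

Let $P$ be the probability that $z\in\mathcal B$ and $\|\hat X-X\|\le\gamma\zeta_0$. Then $P=\mathbb E\int_{\mathcal B}f$, and the Cauchy–Schwarz inequality gives

$$P^2\le(9\zeta_0)^N\,\mathbb E\int f^2.$$

Expand $f^2$ as an integral over $x$ and $x'$. Both indicators can equal one only if $\|x-x'\|\le2\gamma\zeta_0$. Integrating the two Gaussians over $z$ gives $\phi_{\sqrt2\nu}(\mathcal A(x-x'))$, whose expectation is at most $\|x-x'\|^{-N}$. Hence

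$$\mathbb E\int f^2\le\iint_{\|x-x'\|\le2\gamma\zeta_0}\|x-x'\|^{-N}d\mu'\,d\mu'\le\sum_{l\ge0}(2^{-l}\gamma\zeta_0)^{-N}(2^{1-l}A\gamma)^{2K}.$$

The last step applies Eqn. (7) to dyadic shells. Since $2K-N\ge2\delta K\ge2\delta$, we obtain

$$P^2\le\frac{(18A\gamma^\delta)^{2K}}{1-4^{-\delta}}.$$

This is at most $1/16$ for some $\gamma>0$ depending only on $\delta$. The error then exceeds $\gamma\zeta_0$ with probability at least $1/4$. Its mean square is thus at least $81\gamma^2D/4$.

It remains to remove the noise. For a learner that is a bounded continuous function of the states and responses, let $\nu\to0$ and use dominated convergence. Such functions are dense in $L^2$ of the law of the exact data, so the bound holds for every learner. ∎

### C. Proof of Lemma 7

Projecting onto the convex hull of the orbit does not increase the error, so we may assume that $\hat X$ is bounded. Put $Y=U\hat XU^\dagger$, so that $\|\hat X-X\|=\|Y-O\|$. Let $a_{ij}=\mathbb E(Y_{ii}-Y_{jj})$.

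Apply Eqn. (6) for fixed data and then integrate over the data. This gives $a_{ij}=\mathbb E[Y_{ij}\,\partial_{ij}\ln\Lambda]$, and hence $a_{ij}^2\le J_{ij}\,\mathbb E|Y_{ij}|^2$. In Eqn. (5), the pair $(i,j)$ therefore contributes at least

$$\frac{2a_{ij}^2}{J_{ij}}+\frac{(a_{ij}-\lambda_{ij})^2}d\ge\frac{\lambda_{ij}^2}{d+J_{ij}/2}.$$

If $J_{ij}=0$, then $a_{ij}=0$ and the same bound holds. ∎

### D. Proof of Lemma 8

*Parameters.* We use $B$ disjoint blocks of $b$ examples each, and an integer $k$.

- If $\kappa\le52$, take $k=\lceil\delta K/2+30/\delta\rceil$, $B=\lceil2K\rceil+4k$ and $b=1$. Then $B\le N$.
- If $\kappa>52$, take $k=\lceil12K\rceil$, $B=4k$ and $b=\lfloor N/B\rfloor$. Then $B\le52K$, so $b\ge\kappa/52$.

Put $\alpha=k/B$. In both cases,

$$\kappa/b\le52,\qquad\delta/10\le\alpha\le1/4,\qquad\alpha k\ge3.$$

*The learner.* Take a maximal subset of the orbit with pairwise distances above $2\zeta_0$, and call its elements candidates. To compare two candidates $Y$ and $Y'$, compute for each $W\in\{Y,Y'\}$ and each block $\beta$ the residual

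$$e_\beta(W)=\frac1b\sum_{t\in\beta}\operatorname{sgn}\big(Z_t(Y-Y')\big)\,\big(z_t-Z_t(W)\big).$$

The score of $W$ is the $k$-th largest of the numbers $|e_\beta(W)|$. We say that $Y'$ *beats* $Y$ if its score is no larger. Let $\Gamma(Y)$ be the largest distance from $Y$ to a candidate that beats it, or $0$ if there is none. The learner outputs a minimizer $\hat X$ of $\Gamma$.

Fix $X$, and let $X^\circ$ be a candidate within $2\zeta_0$ of it. If $\hat X\ne X^\circ$, one of the two beats the other. Hence

$$\|\hat X-X^\circ\|\le\max\{\Gamma(\hat X),\Gamma(X^\circ)\}=\Gamma(X^\circ).$$

*One block.* Let $R\ge1$ and $T=R^\alpha$. Consider a candidate $Y$ in the shell $R\zeta_0<\|Y-X^\circ\|\le2R\zeta_0$. The balls of radius $\zeta_0$ around candidates are disjoint, so Eqn. (7) shows that the shell contains at most $(3AR)^{2K}$ candidates.

The signs depend only on the states, and the noise is conditionally centred. Therefore

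$$\mathbb E\,e_\beta(X^\circ)^2\le\kappa D/b+\|X-X^\circ\|^2\le5\zeta_0^2,$$

which gives

$$\mathbb P\big(|e_\beta(X^\circ)|>T\zeta_0\big)\le5/T^2.\tag{9}$$

Also, $e_\beta(X^\circ)-e_\beta(Y)=\frac1b\sum_{t\in\beta}|Z_t(Y-X^\circ)|$. If this average is at most $2T\zeta_0$, then at least half of its terms are at most $4T\zeta_0$. By Lemma 2, each term is that small with probability at most $8T/R$. Markov's inequality gives

$$\mathbb P\big(e_\beta(X^\circ)-e_\beta(Y)\le2T\zeta_0\big)\le16T/R.\tag{10}$$

*All blocks.* Suppose that $Y$ beats $X^\circ$. If the score of $X^\circ$ exceeds $T\zeta_0$, the event in Eqn. (9) occurs in at least $k$ blocks. Otherwise both scores are at most $T\zeta_0$, and the event in Eqn. (10) occurs in at least $B-2k$ blocks.

The blocks are independent. So the probability that some candidate in the shell beats $X^\circ$ is at most

$$n_R\,2^B(5/T^2)^k+(3AR)^{2K}\,2^B(16T/R)^{B-2k}.$$

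Here $n_R=(3AR)^{2K}$ in the second parameter case. In the first case we may take $n_R=1$, because $|e_\beta(X^\circ)|$ almost surely does not depend on $Y$ when $b=1$.

In the first term, the exponent of $R$ is $-2\alpha k$ in the first case and $2K-k/2\le-k/3$ in the second. In the second term it is $2K-(1-\alpha)(B-2k)\le-k$ in both cases. The sum is thus at most $C^BR^{-4\alpha k/3}$ for a universal $C\ge1$.

For $R\ge R_0=C^{300/\delta^2}$, this bound is at most $R^{-\alpha k}\le R^{-3}$. Summing over the shells $R=2^lR_0$ gives $\mathbb E\,\Gamma(X^\circ)^2\le(R_0^2+8)\zeta_0^2$. The lemma follows, since $\|\hat X-X\|\le\Gamma(X^\circ)+2\zeta_0$ and $\zeta_0^2=81D$. ∎

## 5. Generic measurements (Theorem 3)

Refining a POVM can only help the learner. We may therefore assume that its effects are $\omega_z|\phi_z\rangle\langle\phi_z|$ with unit vectors $\phi_z$. Then $\sum_z\omega_z|\phi_{z,i}|^2=1$ for every $i$. Condition on the training states. Each output $\rho$ then has Haar-random eigenvectors and fixed nonzero eigenvalues $c_k$.

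For one vector $\phi$, write $\rho\phi=q\phi+\chi$ with $\chi\perp\phi$. The outcome has probability $\omega q$, and

$$\partial_{ij}q=\bar\phi_i\chi_j-\bar\chi_i\phi_j.$$

Given $q$ and $\|\chi\|$, the direction of $\chi$ is uniform in $\phi^\perp$. One measurement therefore contributes to $J_{ij}$ at most

$$\sum_z\omega_z\frac{|\phi_{z,i}|^2+|\phi_{z,j}|^2}{d-1}\,\mathbb E\frac{\|\chi\|^2}q=\frac2{d-1}\Big(\mathbb E\frac{\langle\phi|\rho^2|\phi\rangle}{\langle\phi|\rho|\phi\rangle}-\frac1d\Big).$$

The last expectation equals $\sum_kc_k^2\eta_k$, where $\eta_k=\mathbb E[g_k/\sum_lc_lg_l]$ and the $g_l$ are independent standard exponentials. Exchanging $g_k$ and $g_l$ shows that $c_k\ge c_l$ implies $\eta_k\le\eta_l$. Moreover, $\sum_kc_k\eta_k=1$. Chebyshev's sum inequality with weights $c_k$ gives $\sum_kc_k^2\eta_k\le\sum_kc_k^2$.

Each measurement thus contributes at most $2p/(d-1)$. Given $U$ and the states, the outcomes are independent, so the contributions add. Hence $J_{ij}\le2Nmp_+/(d-1)$. Lemma 7 and the identity $\sum_{i<j}\lambda_{ij}^2=d\|O\|^2$ complete the proof. ∎

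## 6. Evaluating $K_\epsilon$

Let $t_k$ be the minimum of $\sum_{i\notin S}(\lambda_i-z)^2$ over real $z$ and sets $S$ of size $k$. Define the approximate rank $\mathrm{rk}_\epsilon=\min\{k:t_k\le\epsilon\|O\|^2\}$.

**Lemma 9.** $\ \frac d4\,\mathrm{rk}_{4\epsilon}\le K_\epsilon\le4d\,\mathrm{rk}_{\epsilon/4}$.

*Proof.* Choose $\tau$ with $D=\epsilon\|O\|^2$, and put

$$W=\min_z\sum_i\min\{1,\tau(\lambda_i-z)^2/d\}=\min_k\,(k+\tau t_k/d).$$

Each summand of $K$ lies between $\frac12\min(1,y_{ij})$ and $\min(1,y_{ij})$. The triangle inequality gives $K\le2dW$. Averaging over the choices $z=\lambda_j$ gives $K\ge dW/4$.

For $k=\mathrm{rk}_{\epsilon/4}$, the first bound yields $K\le2dk+K/2$. For the $k$ that attains $W$, the second yields $dk\le4K$ and $t_k\le4D$. ∎

For $\operatorname{diag}(1,q)^{\otimes n}$, the normalized squared eigenvalues form a product Bernoulli law with parameter $q^2/(1+q^2)$. When $k\le d/2$, optimizing $z$ lowers the sum in $t_k$ by at most $2\big((1+q)^2/2\big)^n=o\big((1+q^2)^n\big)$. Counting typical sequences gives $\mathrm{rk}_\epsilon=d^{\,h_2(q^2/(1+q^2))+o(1)}$ for fixed $0<\epsilon<1$. Lemma 9 then gives the formula in the main text.

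**Lemma 10.** *Let $\Sigma(x)$ be the sum of the numbers $\lambda_{ij}^2/d$, $i<j$, after the $\lfloor x\rfloor$ largest are deleted. For $0<\delta<1$,*

$$\frac\delta{1+\delta}\,\Sigma\big((1+\delta)K\big)\le D\le\frac1\delta\,\Sigma\big((1-\delta)K\big).$$

*Proof.* At most $(1+\delta)K$ pairs have $y_{ij}\ge1/\delta$. Every other pair contributes at least $\frac\delta{1+\delta}\lambda_{ij}^2/d$ to $D$, which proves the first inequality. The second follows from $K\le x+\tau\Sigma(x)$ with $x=(1-\delta)K$. ∎
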